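\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pg}{P_{gt}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{The Exact Small-Noise Approximation Error\\ of Variational Autoencoders}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Variational Autoencoder (VAE) with unlimited capacity can fit a non-Gaussian density by letting its decoder noise $\sigma$ shrink to zero.
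This paper computes how much is lost when $\sigma$ is small but positive.
In one dimension, under a mild tail condition, the best value of the training objective misses the ideal value by
$\frac34\sigma^2E[(g''/g')^2]+o(\sigma^2)$, where $g$ is the increasing map that makes the data Gaussian.
In every dimension, the $\sigma^2$ coefficient of the best Hellinger error is the minimum of an explicit energy over Gaussianizing maps whose Jacobians have orthogonal rows.
The same minimum bounds the coefficient of the training objective from below, with equality when a minimizer is regular.
The lower bounds hold for all measurable decoders, all diagonal Gaussian encoders, and any number of latent variables.
In particular, an error of $o(\sigma^2)$ is possible only for Gaussian data.
\end{abstract}

\noindent\textit{Keywords:} variational autoencoders, approximation error, small-noise limit, Hermite polynomials

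\section{Introduction}

A ``variational autoencoder''~\cite{kingma,rezende} describes its data in two ways.
The decoder says that a datapoint is a function of a Gaussian code, plus Gaussian noise of size $\sigma$.
The encoder says that the code is Gaussian once the datapoint is known.
Training tries to make these descriptions agree.
They can agree exactly only if the whole model is linear~\cite{shekhovtsov}, so for interesting data some error remains, however large the networks are.

How much error?
Doersch~\cite[Appendix A]{doersch} gave the first answer: for a smooth positive density on the line, the error can be sent to zero together with $\sigma$.
He observed that the error of his construction is tied to the curvature of the map that makes the data Gaussian, and he left open both its size and the case of several dimensions.
Dai and Wipf~\cite{daiwipf} extended the convergence to every dimension, using encoders with full covariance.
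Neither theorem gives a rate.

The closest quantitative results hold the decoder fixed.
For a given smooth decoder and a diagonal encoder, Reizinger et al.~\cite{reizinger} show that the variational gap is a penalty on non-orthogonal Jacobians plus $O(\sigma^2)$, building on~\cite{rolinek}.
For a given smooth, concentrated posterior, Katsevich and Rigollet~\cite{katsevich} show that the leading error of a Gaussian variational approximation is a cubic Hermite polynomial.\footnote{The statistical error that comes from a finite training set is a separate question; see Tang and Yang~\cite{tang}.}
Such expansions cannot tell us what the \emph{best} VAE achieves.
A powerful learner may pick a new decoder for each $\sigma$, let it jump or oscillate at scale $\sigma$, and use more and more latent variables.

Here we allow all of that, and we find the leading term of the optimal error, including its constant.
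The main text states the results and explains where they come from.
The proofs are in the appendices.

\subsection{Preliminaries: Two Joint Distributions}

Throughout, the data distribution $\Pg$ has a continuous, positive density $p$ on $\R^d$.
An unmarked $E$ averages over $X\sim\Pg$.
We write $\gamma_k$ for the standard Gaussian density on $\R^k$, and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor.

A VAE with noise $\sigma$ consists of a latent dimension $k$, a decoder $f:\R^k\to\R^d$, and an encoder
$Q(z|x)=\cN(z\,|\,\mu(x),\diag s(x)^2)$ with $s_i>0$.
The functions $f,\mu,s$ need only be Borel measurable.
The two descriptions of the pair $(x,z)$ are
\[
 a(x,z)=p(x)\,Q(z|x),\qquad b(x,z)=\gamma_k(z)\,\cN(x\,|\,f(z),\sigma^2I).
\]
Let $P_\sigma(X)$ and $P_\sigma(z|X)$ be the marginal and the posterior of $b$, and let $\cD$ denote Kullback--Leibler divergence.
The \emph{approximation error} is
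\[
 \cE=\cD[a\|b]=\cD[\Pg\|P_\sigma]+E\,\cD[Q(z|X)\|P_\sigma(z|X)].
\]
When $\Pg$ has finite entropy, this is the amount by which the training objective falls short of $E\log p(X)$.
We also use the Hellinger error $\cH=2\int(\sqrt a-\sqrt b)^2$, which is less sensitive to rare events.

With $L=\log(a/b)$, both errors have the form $E_a\,\rho(L)$.
For $\cE$ we take $\rho(\ell)=\ell+e^{-\ell}-1$, and for $\cH$ we take $\rho(\ell)=2(1-e^{-\ell/2})^2$.
In both cases $\rho(\ell)=\ell^2/2+O(\ell^3)$ near $0$, and
\begin{equation}\label{eq:rho}
 \min(\ell^2,1)\le C\min\big(\rho(\ell),\,e^\ell\rho(\ell)\big),\qquad e^{-\ell}\le 2\rho(\ell)+2 .
\end{equation}
Let $\cE^*(\sigma)$ and $\cH^*(\sigma)$ be the infima over all VAEs with noise $\sigma$ and any $k$.
All of our results also hold if $k\ge d$ is fixed in advance.

The upper bounds need some control of the tails.
Call $p$ \emph{tame} if $\log p$ is locally Lipschitz and one of the following holds:
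\begin{itemize}
\item $\nabla\log p$ is bounded, and $E|X|^\alpha<\infty$ for some $\alpha>0$;
\item $\nabla\log p$ grows at most polynomially, and $X$ has moments of all orders.
\end{itemize}
Either way $|\nabla\log p|\le C\nu$, where $\nu(x)=(1+|x|)^m$ for some $m\ge0$, and $\nu(X)$ has moments of all orders.

\section{The Approximation Error of VAEs}

We start with the setting of~\cite{doersch}, where the answer is a closed formula.

\begin{theorem}\label{thm:one}
Let $p$ be a tame density on $\R$ with distribution function $F$.
Let $\Phi$ be the standard Gaussian distribution function, and put $g=\Phi^{-1}\circ F$.
Then, as $\sigma\to0$,
\[
 \cE^*(\sigma)=\frac34\,\sigma^2\,E\left[\left(\frac{g''(X)}{g'(X)}\right)^2\right]+o(\sigma^2),
\]
and the expectation is finite.
\end{theorem}

In higher dimensions there are many maps that make the data Gaussian, and we have to work out which one a VAE prefers.

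\subsection{Setting up the limit problem}

For a smooth map $g$ with Jacobian $J$, the analogue of $g''/g'$ is the bilinear map $\Gamma=J^{-1}D^2g$.
Limits of VAEs need not be smooth, so we put this relation in integrated form.

A \emph{transport} is a Borel map $g:\R^d\to\R^d$, together with a field $J$ of invertible matrices and a field $\Gamma$ of bilinear maps $\R^d\times\R^d\to\R^d$, such that
\[
 g(X)\sim\gamma_d,\qquad p=\gamma_d(g)\,|\det J|\ \text{ a.e.},\qquad E|\Gamma(X)|^2<\infty,
\]
and, for almost every $(x,h)$,
\begin{equation}\label{eq:transport}
\begin{aligned}
 g(x+h)-g(x)&=\int_0^1J(x+\tau h)\,h\,d\tau,\\
 J(x+h)-J(x)&=\int_0^1J(x+\tau h)\,\Gamma(x+\tau h)(h,\cdot)\,d\tau ,
\end{aligned}
\end{equation}
with absolutely convergent integrals.
Let $S(x)$ be the symmetric tensor with $S(t,t,t)=t\cdot\Gamma(t,t)$.
The \emph{energy} of the transport is
\[
 \cJ(g)=\tfrac34\,E|S(X)|^2 .
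\]

A transport is \emph{orthogonal} if $JJ^\top$ is diagonal.
Then $J=\diag(e^{\lambda})R^\top$ for a vector $\lambda(x)$ and an orthogonal matrix $R(x)$ with columns $R_i$.
The chain rule gives $\Gamma(h,\cdot)=R\diag(\partial_h\lambda)R^\top+R\,\partial_hR^\top$.
The last term is antisymmetric, so
\begin{equation}\label{eq:S}
 S(t,t,t)=\sum_i(\nabla\lambda_i\cdot t)(R_i\cdot t)^2
\end{equation}
and
\begin{equation}\label{eq:energy}
 \cJ(g)=E\Big[\frac34\sum_i(R_i\cdot\nabla\lambda_i)^2+\frac14\sum_{i\ne j}(R_j\cdot\nabla\lambda_i)^2\Big].
\end{equation}
Let $\cJ^*\in[0,\infty]$ be the infimum of the energy over orthogonal transports, with $\cJ^*=\infty$ if there are none.

Finally, for tame $p$, call a transport \emph{regular} if $g$ is a $C^1$ diffeomorphism of $\R^d$ with locally Lipschitz Jacobian and, for some $C$ and $n\ge1$,
\[
 |J|+|\Gamma|\le C(\nu+|g|)^n,\qquad |g^{-1}(z)|\le Ce^{C|z|^2}.
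\]

\begin{theorem}\label{thm:many}
Let $p$ be a tame density on $\R^d$. Then
\[
 \lim_{\sigma\to0}\frac{\cH^*(\sigma)}{\sigma^2}=\cJ^*,
\]
and the infimum $\cJ^*$ is attained whenever it is finite.
Moreover $\liminf_{\sigma\to0}\cE^*(\sigma)/\sigma^2\ge\cJ^*$, and $\limsup_{\sigma\to0}\cE^*(\sigma)/\sigma^2\le\cJ(g)$ for every regular orthogonal transport $g$.
\end{theorem}

Both theorems follow from the next two propositions, as shown in Appendix~\ref{app:finish}.

\subsection{Building a good model}

Given a transport, we decode with $f=g^{-1}$ and encode with
\begin{equation}\label{eq:encoder}
 z=g(x)+\sigma J(x)\big(\epsilon+\sigma c(x)\big),\qquad\epsilon\sim\gamma_d .
\end{equation}
With $c=0$ this is the construction of~\cite{doersch}, written in $d$ dimensions in the spirit of~\cite{daiwipf}.
The covariance $\sigma^2JJ^\top$ is diagonal exactly when the transport is orthogonal.

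What is the shift $c$ for?
To first order, $L/\sigma$ is a cubic polynomial in $\epsilon$, and $c$ lets us choose its linear part.
The best choice leaves only a third-order Hermite polynomial, as one would expect from~\cite{katsevich}.
It is given by
\begin{equation}\label{eq:shift}
 c\cdot t=\nabla\log p\cdot t-\tr\Gamma(t,\cdot)+\frac32\sum_jS(e_j,e_j,t),
\end{equation}
where $e_1,\dots,e_d$ is the standard basis.
In one dimension, $c=\frac32g''/g'-gg'$.

\begin{proposition}\label{prop:upper}
Let $p$ be tame and let $g$ be any transport.
The model above has $\cH=\cJ(g)\sigma^2+o(\sigma^2)$.
If $g$ is regular, then also $\cE=\cJ(g)\sigma^2+o(\sigma^2)$, after we drop the shift and scale down the encoder covariance in the far tails of the data.
\end{proposition}

This is proved in Appendix~\ref{app:upper}.
It does not require orthogonality, so it also gives a rate for the full-covariance model of~\cite{daiwipf} whenever a regular transport exists.

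\subsection{Ruling out better models}

The harder direction starts from an arbitrary sequence of good VAEs and finds a transport inside it.

\begin{proposition}\label{prop:lower}
Let $p$ be any continuous positive density on $\R^d$.
Take a sequence of VAEs with $\sigma\to0$ and arbitrary latent dimensions, for which $\cE/\sigma^2$ or $\cH/\sigma^2$ tends to $\Lambda<\infty$.
Then there is an orthogonal transport $g$ with $\lambda,R\in H^1_{\rm loc}$ and $\cJ(g)\le\Lambda$.
Along a subsequence, after permuting the latent coordinates, $\mu_i(X)\to g_i(X)$ and $s_i(X)/\sigma\to e^{\lambda_i(X)}$ in probability for $i\le d$.
\end{proposition}

We have no smoothness with which to start a Taylor expansion, so Appendix~\ref{app:lower} uses algebra.
Let $\xi=(x-f(z))/\sigma$ be the scaled reconstruction error.
If $a\approx b$, then $|\xi|^2$ is close to a quadratic polynomial in $z$, because the encoder and the prior are Gaussian.
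Comparing the encoder at neighboring datapoints shows that $\xi$ itself is close to a quadratic polynomial as well.
A quadratic whose square is nearly quadratic must be nearly linear.
Made quantitative, this says that $\log s$ barely changes between neighboring datapoints, which gives compactness.
The cubic part of the square then gives the exact constant.

\subsection{Interpreting the result}

\subsubsection{Smoother data do not give a faster rate}

Gaussian mixtures approximate very smooth densities very quickly, so one might hope for an error far below $\sigma^2$.
The standard prior and the Gaussian encoder together rule this out.

\begin{corollary}\label{cor:gauss}
For a continuous positive density on $\R^d$, we have $\liminf_{\sigma\to0}\cE^*(\sigma)/\sigma^2=0$ if and only if the density is Gaussian.
\end{corollary}

\subsubsection{The classical construction is nearly forced}

On the line, the only transports are $\pm\Phi^{-1}\circ F$.
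By Proposition~\ref{prop:lower}, every sequence of VAEs with error $O(\sigma^2)$ therefore reproduces the encoder of~\cite{doersch} to leading order, up to sign, in one latent coordinate.
That encoder does not attain the best constant, however.
Omitting the shift adds $\frac12E|c(X)|^2$ to the limit computed in Equation~\ref{eq:goodlimit} below.

\subsubsection{What is not settled}

For $d\ge2$, Theorem~\ref{thm:many} determines the coefficient of $\cH^*$ for every tame density.
It determines a finite coefficient for $\cE^*$ only when regular transports approach $\cJ^*$, and I do not know whether they always do.
When $\cJ^*=\infty$, the theorem says that the error is of larger order than $\sigma^2$, without identifying that order.
The lower bounds concern the usual diagonal encoders.
Finally, tameness needs fewer derivatives than~\cite{doersch} assumes, but it adds a condition on the tails.

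\section{Examples}

Finite Gaussian mixtures are tame, and so are the logistic, Laplace, Student and Cauchy distributions.
Theorem~\ref{thm:one} applies to all of them.
The constant is often easiest to compute in latent space.
If $f=g^{-1}$, then $g''/g'$ at the point $f(z)$ equals $(1/f')'(z)$, so
\[
 \cE^*(\sigma)=\tfrac34\,\sigma^2\,E_{z\sim\gamma_1}\big[(1/f')'(z)^2\big]+o(\sigma^2).
\]
For instance, say the data are $X=f(z)$ with $f'(z)=1/(2+\sin z)$.
Then the best possible error is $\frac38(1+e^{-2})\sigma^2+o(\sigma^2)$.

For an example in any dimension, let $X$ be a rotation of a vector of independent coordinates with tame densities, not all Gaussian.
Running one VAE per coordinate adds the errors, so $\cE^*(\sigma)=O(\sigma^2)$.
By Corollary~\ref{cor:gauss}, the optimal error has order exactly $\sigma^2$.

\appendix

\section{Proof that a transport gives a VAE whose error is its energy.}
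\label{app:upper}

We prove Proposition~\ref{prop:upper}.
The method for handling a rough $g$ is borrowed from Sobolev space theory: pointwise estimates through maximal functions~\cite{hajlasz}, followed by Lipschitz truncation~\cite{acerbi}.
Constants may depend on $p$ and $g$, and $\eta>0$ is a sufficiently small constant.

\subsection{A pointwise Taylor estimate}

By Equation~\ref{eq:transport} and Fubini's theorem, $J$ solves a linear differential equation along almost every segment $[x,x+h]$.
Put $\theta=|h|\int_0^1|\Gamma(x+\tau h)|\,d\tau$.
When $\theta\le1$, Gronwall's inequality and Liouville's formula give
\begin{equation}\label{eq:segment}
\begin{aligned}
 J(x)^{-1}J(x+h)&=I+O(\theta),\\
 J(x)^{-1}\big(g(x+h)-g(x)\big)&=h+\int_0^1(1-\tau)\,\Gamma(x+\tau h)(h,h)\,d\tau+O(|h|\theta^2),\\
 \log\frac{|\det J(x+h)|}{|\det J(x)|}&=\int_0^1\tr\Gamma(x+\tau h)(h,\cdot)\,d\tau .
\end{aligned}
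\end{equation}
Define
\[
 M(x)=\nu(x)+\sup_{0<r\le1/\nu(x)}\frac1{|B_r(x)|}\int_{B_r(x)}|\Gamma| .
\]
On these balls $p$ is comparable to $p(x)$, by tameness.
The Hardy--Littlewood maximal inequality, applied to $p^{1/q}|\Gamma|$, therefore gives $EM^q\le C_qE(\nu^q+|\Gamma|^q)$ for $q>1$.
So $EM^2<\infty$, and $M$ has moments of all orders if $g$ is regular.

Let $\Omega$ be a Borel set of full measure on which $M<\infty$ and $|c|\le CM$, and such that for $x\in\Omega$, Equation~\ref{eq:segment} holds for almost every $h$ with $\theta\le1$.
We claim that for \emph{all} $x,y\in\Omega$ with $\vartheta:=|x-y|(M(x)+M(y))\le2\eta$,
\begin{equation}\label{eq:pointwise}
 |J(x)^{-1}J(y)-I|\le C\vartheta,\qquad
 \big|J(x)^{-1}(g(y)-g(x))-(y-x)\big|\le C\vartheta|x-y| .
\end{equation}
To see this, put $r=|x-y|$ and draw $y'$ uniformly from $B_r(x)\cap B_r(y)$.
The expected integrals of $|\Gamma|$ along $[x,y']$ and $[y,y']$ are at most $CrM(x)$ and $CrM(y)$.
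Choose a $y'$ for which their sum is at most $C\vartheta$, and apply Equation~\ref{eq:segment} to both segments.

By Equation~\ref{eq:pointwise}, $\Omega$ is a countable union of Borel sets on each of which $g$ is Lipschitz with derivative $J$.
The area formula~\cite{evans} and the definition of a transport then give, for Borel $\psi\ge0$,
\[
 \int\psi(z)\,\#\{y\in\Omega:g(y)=z\}\,\gamma_d(z)\,dz=\int\psi(g)\,\gamma_d(g)|\det J|=\int\psi\,\gamma_d .
\]
Hence almost every $z$ has exactly one preimage.
After removing a null set from $\Omega$, there is a Borel decoder $f$ with $f(g(y))=y$ on $\Omega$.

\subsection{The Hellinger error}

Change variables from $z$ to $t$ by $z=g(y)$, $y=x+\sigma t$.
The two joint densities become
\[
 a(x,t)=p(x)\,\gamma_d(\epsilon(t))\frac{|\det J(y)|}{|\det J(x)|},\qquad b(x,t)=p(y)\,\gamma_d(t),
\]
where $\epsilon(t)=\sigma^{-1}J(x)^{-1}(g(y)-g(x))-\sigma c(x)$.
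Write $\langle t\rangle=1+|t|$, and let
\[
 \cG=\big\{(x,t):\ x,y\in\Omega,\ \ \sigma\langle t\rangle^3(M(x)+M(y))\le\eta\big\}.
\]

We first show that the complement of $\cG$ is negligible.
On the section $\cG_x$, Equation~\ref{eq:pointwise} gives
\begin{equation}\label{eq:eps}
 |\epsilon(t)-t|\le C\sigma\langle t\rangle^2(M(x)+M(y))\le C\eta .
\end{equation}
The map $\epsilon(t)-t$ is also $C\eta$-Lipschitz on $\cG_x$.
For $|t-t'|\ge1$ this follows from Equation~\ref{eq:eps}.
For $|t-t'|<1$, apply Equation~\ref{eq:pointwise} to the pairs $(x,y)$ and $(y,x+\sigma t')$.
Since $\eta$ is small, we can extend $\epsilon(t)-t$ from $\cG_x$ to a $\frac12$-Lipschitz map on $\R^d$ bounded by $1$.
Adding $t$ back gives a bi-Lipschitz bijection of $\R^d$ that moves points by at most $1$.
Changing variables with this bijection shows that
\[
 \int_{\R^d\setminus\epsilon(\cG_x)}\gamma_d\ \le\ C\int_{\R^d\setminus\cG_x}e^{-|t|^2/4}\,dt .
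\]
The left side is the probability that the encoder at $x$ misses $\cG_x$.
Consequently
\begin{equation}\label{eq:bad}
\begin{aligned}
 a(\cG^c)+b(\cG^c)&\le C\iint_{\cG^c}\big(p(x)+p(y)\big)e^{-|t|^2/4}\,dx\,dt\\
 &\le C\int\Pg\big(\sigma\langle t\rangle^3M>\eta/2\big)\,e^{-|t|^2/4}\,dt=o(\sigma^2).
\end{aligned}
\end{equation}
For the second inequality, note that almost everywhere on $\cG^c$ one of $x,y$ satisfies $\sigma\langle t\rangle^3M>\eta/2$, and that $p(x)$ and $p(y)$ are comparable unless both do.
The last step uses $EM^2<\infty$.
If $g$ is regular, the bound is smaller than every power of $\sigma$.

On $\cG$ we have
\[
 L=\log\frac{p(x)}{p(y)}+\log\frac{|\det J(y)|}{|\det J(x)|}+\frac{|t|^2-|\epsilon(t)|^2}{2},
\]
so $|L|\le C\sigma\langle t\rangle^3(M(x)+M(y))\le C\eta$.
Now use Equation~\ref{eq:segment} with $h=\sigma t$, the continuity of translations in $L^2_{\rm loc}$, and Equation~\ref{eq:shift}.
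Locally in measure,
\[
\begin{aligned}
 \frac{L\,1_\cG}{\sigma}\ \longrightarrow\ &-\nabla\log p\cdot t+\tr\Gamma(t,\cdot)-\tfrac12S(t,t,t)+c\cdot t\\
 &=-\tfrac12\Big(S(t,t,t)-3\sum_jS(e_j,e_j,t)\Big).
\end{aligned}
\]
The last bracket is a third-order Hermite polynomial, and its squared norm in $L^2(\gamma_d)$ is $6|S|^2$.
The function $\sigma^{-2}a\rho(L)1_\cG$ is bounded by
$C\gamma_d(t)\langle t\rangle^6\big(p(x)M(x)^2+p(y)M(y)^2\big)$, which converges in $L^1(dx\,dt)$.
Generalized dominated convergence gives, for either choice of $\rho$,
\begin{equation}\label{eq:goodlimit}
 \sigma^{-2}E_a[\rho(L);\cG]\ \longrightarrow\ \tfrac12\cdot\tfrac14\cdot6\,E|S|^2=\cJ(g).
\end{equation}
The contribution of $\cG^c$ to $\cH$ is at most $2a(\cG^c)+2b(\cG^c)$.
This proves the claim about $\cH$.

\subsection{The Kullback--Leibler error}

Now let $g$ be regular, and put $N=\nu+|g|$.
Where $N^{n+1}\le\sigma^{-1/2}$, keep Equation~\ref{eq:encoder} and set $\tau=\sigma$.
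Elsewhere, encode with $z=g+\tau J\epsilon$, where $\tau=\sigma N^{-n-1}$, and remove these $x$ from $\cG$.
Since $N$ has all moments and $b\le Ca$ on the original $\cG$, the quantity $a(\cG^c)+b(\cG^c)$ is still smaller than every power of $\sigma$.
Equation~\ref{eq:goodlimit} is unchanged.

The contribution of $\cG^c$ to $\cE$ is at most $E_a[L^+;\cG^c]+b(\cG^c)$.
By Cauchy--Schwarz, it suffices to show that $E_a(L^+)^2=O(\sigma^{-4})$.
The equation $p=\gamma_d(g)|\det J|$ gives
\[
 L=\frac{|z|^2-|g(x)|^2-|\epsilon|^2}2+\frac{|x-f(z)|^2}{2\sigma^2}+d\log\frac\sigma\tau .
\]
In both regions $z=g(x)+J(x)v$ with $|v|\le\sqrt\sigma N^{-n-1}(|\epsilon|+1)$.
The first and last terms of $L$ therefore have bounded second moments, and it remains to bound $E_a|x-f(z)|^4$.

Suppose $|\epsilon|\le\sigma^{-1/4}N$, so that $|v|\le2\sigma^{1/4}N^{-n}$.
The curve $y(r)=f(g(x)+rJ(x)v)$, $0\le r\le1$, starts at $x$ with velocity $v$ and satisfies $y''=-\Gamma(y)(y',y')$ for almost every $v$.
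As long as $|y-x|\le1$ we have $|\Gamma(y)|\le CN(x)^n$.
For small $\sigma$ it follows that $|y'|\le2|v|$ throughout, and so $|x-f(z)|\le1$.

Suppose instead that $|\epsilon|>\sigma^{-1/4}N$.
Then $|g(x)|$ and $|z|$ are both at most $C\sigma^{1/4}|\epsilon|$, and the growth bound on $f$ gives $|x-f(z)|\le C\exp(C\sqrt\sigma|\epsilon|^2)$.
Together, the two cases give $E_a|x-f(z)|^4\le C$ for small $\sigma$. \qed

\section{Proof that no VAE does better.}
\label{app:lower}

We prove Proposition~\ref{prop:lower}.
The plan has three steps: local rigidity, compactness, and identification of the weak limit of the rescaled error.
It is modeled on the derivation of plate theory by Friesecke, James and M\"uller~\cite{fjm}, although none of their estimates is used.

We need one fact about a polynomial $G$ of degree at most $4$ in a standard Gaussian vector of any dimension.
Hypercontractivity gives $\|G\|_4\le9\|G\|_2$~\cite[Theorem 5.10]{janson}.
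By the Paley--Zygmund inequality there is then an absolute constant $\eta_0>0$ such that
\begin{equation}\label{eq:poly}
 \Pr(|G|>T)<\eta_0\quad\Longrightarrow\quad\|G\|_2\le2T .
\end{equation}
We write $H_2(u)=u^2-1$, $H_3(u)=u^3-3u$, and so on for the Hermite polynomials.
``Level $j$'' of a polynomial means the part of its Hermite expansion of total degree $j$.
Different levels are orthogonal.

\subsection{The encoder near one datapoint}

In this subsection constants depend only on $d$, and in particular not on $k$.
Let $\beta(x)=E_{z\sim Q(\cdot|x)}\rho(L(x,z))$ be the error at $x$.
Fix $x$, and write $z_i=\mu_i(x)+s_i(x)u_i$ with $u\sim\gamma_k$.
Probabilities and the $L^2$ norm $\|\cdot\|$ refer to $u$.
Put $\xi=(x-f(z))/\sigma$ and $L_t=L(x+\sigma t,z)$.
Because the decoder is Gaussian,
\begin{equation}\label{eq:tilt}
 b(x+\sigma t,z)=b(x,z)\,e^{-t\cdot\xi-|t|^2/2}.
\end{equation}
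Define
\begin{equation}\label{eq:UV}
\begin{aligned}
 U&=-2\log\frac{a(x,z)}{\gamma_k(z)}-d\log(2\pi\sigma^2)=|\xi|^2-2L_0,\\
 V_t&=\log\frac{a(x,z)}{a(x+\sigma t,z)}-\frac{|t|^2}2=t\cdot\xi-(L_t-L_0),
\end{aligned}
\end{equation}
and let $W=(V_{e_1},\dots,V_{e_d})$.

Because the encoder is Gaussian, these are quadratic polynomials in $u$.
To write them out, put $y=x+\sigma t$, $r_i=s_i(x)^2/s_i(y)^2$ and $v_i=(\mu_i(y)-\mu_i(x))/s_i(x)$.
With $\mu$ and $s$ evaluated at $x$,
\begin{align}
 U&=\sum_i\big[(1-s_i^2)H_2(u_i)-2\mu_is_iu_i\big]\notag\\
  &\qquad+\sum_i\big(1-s_i^2+\log s_i^2-\mu_i^2\big)-2\log p(x)-d\log(2\pi\sigma^2),\label{eq:U}\\
 V_t&=\sum_i\Big[\frac{r_i-1}2H_2(u_i)-r_iv_iu_i\Big]\notag\\
  &\qquad+\frac12\sum_i\big(r_iv_i^2+r_i-1-\log r_i\big)-\frac{|t|^2}2+\log\frac{p(x)}{p(y)} .\label{eq:V}
\end{align}
In particular,
\[
 W=W_0-\sum_iA_iu_i+\sum_iB_iH_2(u_i),
\]
where $W_0\in\R^d$, and $A_i,B_i$ are the columns of two $d\times k$ matrices $A(x),B(x)$.
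Call $\mathcal I(x)=\{i:s_i(x)<1/2\}$ the set of active coordinates.
Let $\cT_0=\{0,\ \pm e_j,\ e_j+e_l:\ 1\le j,l\le d\}$.

\begin{lemma}\label{lem:local}
There is $\eta_1=\eta_1(d)>0$ with the following property.
Let $\cT\supset\cT_0$ be a set of at most $2\,\#\cT_0$ vectors of norm at most $3$, and let $0<\delta,\omega\le\eta_1$.
Suppose that $\beta(x+\sigma t)\le\delta^2$ and $|\log p(x+\sigma t)-\log p(x)|\le\omega$ for all $t\in\cT$.
Put $\kappa=\sqrt\delta+\omega$.
Then, for $t\in\cT$ and $y=x+\sigma t$:
\begin{enumerate}
\item[(i)] $\big\||W|^2-U\big\|+\|V_t-t\cdot W\|+|B|\le C\delta$, $\ |A|\le C$, and $\|W+Au\|\le C\kappa$.
\item[(ii)] The set $\mathcal I=\mathcal I(x)$ has exactly $d$ elements, and each of the following is $O(\kappa)$:
\[
 \sum_{i\in\mathcal I}s_i^2,\qquad A_{\mathcal I}^\top A_{\mathcal I}-I,\qquad\sum_{i\notin\mathcal I}|A_i|^2,\qquad
 \sum_{i\in\mathcal I}\log\frac{s_i}\sigma-\log\frac{p(x)}{\gamma_d(\mu_{\mathcal I})}.
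\]
\item[(iii)] $|\log s(y)-\log s(x)|+|v-A^\top t|\le C\delta$, and $\mathcal I(y)=\mathcal I(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $\xi$ is bounded and all the $L_t$ are small, with high probability.
By Equations~\ref{eq:rho} and~\ref{eq:tilt},
\[
 E_u\,e^{-L_0-t\cdot\xi-|t|^2/2}=\frac{p(y)}{p(x)}\,E_{Q(\cdot|y)}e^{-L_t}\le C .
\]
Taking $t=\pm e_j$ gives $\Pr(|L_0|\le1,\ |\xi|>T)\le Ce^{-T/\sqrt d}$.
On the event $\{|L_0|\le1,\ |\xi|\le T\}$, Equation~\ref{eq:tilt} gives $Q(z|x)\le C_T\,Q(z|y)e^{-L_t}$.
Hence Equation~\ref{eq:rho} yields
\[
 E_u\min(L_0^2,1)\le C\delta^2,\qquad E_u\big[\min(L_t^2,1);\ |L_0|\le1,\ |\xi|\le T\big]\le C_T\delta^2 .
\]
Choose $T$ large, then $C_1$ large, and then $\eta_1\le1/C_1$.
With probability greater than $1-\eta_0$, we have $|\xi|\le T$ and $|L_t|\le C_1\delta$ for all $t\in\cT$.
On this event Equation~\ref{eq:UV} shows that $W=O(1)$, $|W|^2-U=O(\delta)$ and $V_t-t\cdot W=O(\delta)$.
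By Equation~\ref{eq:poly}, the same bounds hold in $L^2$.
In particular $|A|\le C$.

Now we compare levels.
Since $U$ is quadratic, levels $4$ and $3$ of $|W|^2$ have norm $O(\delta)$.
They are
\begin{align}
 G_4&=\sum_i|B_i|^2H_4(u_i)+\sum_{i\ne l}(B_i\cdot B_l)H_2(u_i)H_2(u_l),\notag\\
 G_3&=-2\sum_i(A_i\cdot B_i)H_3(u_i)-2\sum_{i\ne l}(A_l\cdot B_i)\,u_lH_2(u_i).\label{eq:G3}
\end{align}
We have $\|G_4\|^2\ge8|B^\top B|^2\ge8|B|^4/d$ and $\|G_3\|^2\ge8|A^\top B|^2$.
So $|B|\le C\sqrt\delta$ and $|A^\top B|\le C\delta$.

Levels $2$ and $1$ of $V_t-t\cdot W$ give, in Euclidean norm,
\begin{equation}\label{eq:rv}
 (r_i-1)_i=2B^\top t+O(\delta),\qquad(r_iv_i)_i=A^\top t+O(\delta).
\end{equation}
Inserting these in Equation~\ref{eq:V}, level $0$ gives $\frac12(|A^\top t|^2-|t|^2)-t\cdot W_0=O(\kappa)$.
Letting $t$ range over $\cT_0$, we find $W_0=O(\kappa)$ and $AA^\top=I+O(\kappa)$.
For small $\eta_1$ this improves the bound on $B$ to $|B|\le2|A^\top B|\le C\delta$, which completes (i).

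By (i) and hypercontractivity, $\|U-|Au|^2\|\le C\kappa$.
At level $2$ this says
\[
 |A^\top A-\diag(1-s^2)|\le C\kappa .
\]
The matrix $A^\top A$ has $d$ eigenvalues equal to $1+O(\kappa)$, and the rest are zero.
The Hoffman--Wielandt inequality bounds the distance between the ordered spectra of two symmetric matrices by the distance between the matrices.
Hence exactly $d$ coordinates are active, they satisfy $s_i^2=O(\kappa)$, and $\sum_{i\notin\mathcal I}(1-s_i^2)^2=O(\kappa^2)$.
The last display then gives $A_{\mathcal I}^\top A_{\mathcal I}=I+O(\kappa)$.
Since $|A|^2=d+O(\kappa)$, the other columns have total squared norm $O(\kappa)$.
Level $1$ gives $\sum_{i\notin\mathcal I}\mu_i^2=O(\kappa^2)$.
So the inactive coordinates contribute $O(\kappa^2)$ to the constant in Equation~\ref{eq:U}, and level $0$ reads
\[
 d+\sum_{i\in\mathcal I}\log s_i^2-|\mu_{\mathcal I}|^2-2\log p(x)-d\log(2\pi\sigma^2)=d+O(\kappa).
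\]
This completes (ii).

Finally, (iii) follows from Equation~\ref{eq:rv}, the bound $|B|\le C\delta$, and the fact that each $s_i(x)$ is close to $0$ or to $1$.
\end{proof}

\subsection{Extracting a transport}

We now follow the sequence of VAEs, passing to subsequences freely.
Let $K$ denote an arbitrary fixed cube; constants in $O(\cdot)$ may depend on $K$ and $\Lambda$.
Convergence and boundedness ``in measure'' refer to Lebesgue measure on each $K$.
By continuity of $p$, we may take $\omega\to0$ uniformly on $K$.

Put $\delta(x)^2=\sigma^2+\sum_{t\in\cT_0}\beta(x+\sigma t)$, and call $x$ \emph{good} if $\delta(x)\le\eta_1$.
Since $\int\beta p=(\Lambda+o(1))\sigma^2$,
\begin{equation}\label{eq:delta}
 \limsup\ \sigma^{-2}\int_K\delta^2p\ \le\ 1+\Lambda\,\#\cT_0 .
\end{equation}
In particular, the points of $K$ that are not good have measure $O(\sigma^2)$.

Suppose $x$ and $y=x+\sigma t$ are good, with $|t|\le1$.
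Apply Lemma~\ref{lem:local} at $x$ with $\cT=\cT_0\cup(t+\cT_0)$, and at $y$ with $\cT_0$.
Part (iii) then expresses $\mu(y+\sigma e_j)-\mu(y)$ through both $A(x)^\top e_j$ and $A(y)^\top e_j$.
Comparing the two, we obtain
\begin{equation}\label{eq:pair}
 \mathcal I(y)=\mathcal I(x),\qquad|\log s(y)-\log s(x)|+|A(y)-A(x)|\le C_d\big(\delta(x)+\delta(y)\big).
\end{equation}

\paragraph{Chaining.}
For $h\ne0$ in a bounded set, let $n=\lceil|h|/\sigma\rceil$ and $x_l=x+lh/n$ for $0\le l\le n$.
All of these points are good, except for a set of $x\in K$ of measure $(n+1)O(\sigma^2)=O(\sigma)$.
Outside that set, $\mathcal I$ is constant along the chain, and $\log s$ and $A$ vary along it by at most
\begin{equation}\label{eq:chain}
 \Delta_h(x):=2C_d\sum_l\delta(x_l),\qquad\text{where}\quad\|\Delta_h\|_{L^2(K)}=O(|h|+\sigma).
\end{equation}
Averaging over $h$ shows that $\mathcal I(x)$ takes a single value outside a set of measure $O(\sigma)$.
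For small $\sigma$ this is the value it takes on most of the unit cube.
Relabel the latent coordinates so that it is $\{1,\dots,d\}$, and put
\[
 g^\sigma=(\mu_1,\dots,\mu_d),\qquad\lambda_i^\sigma=\log(s_i/\sigma),\qquad R^\sigma=(A_1,\dots,A_d).
\]
Let $m_i^\sigma$ be a median of $\lambda^\sigma_i$ on the unit cube.
Averaging Equation~\ref{eq:chain} over $h$ shows that $\lambda_i^\sigma-m_i^\sigma$ is bounded in measure.
Taking $h$ small shows that it is asymptotically equicontinuous under translations, in measure.
The same holds for the entries of $R^\sigma$.
Apply the Kolmogorov--Riesz compactness theorem to the arctangents of these functions.
We obtain finite limits
\[
 \lambda_i^\sigma-m_i^\sigma\to\tilde\lambda_i,\qquad R^\sigma\to R\qquad\text{in measure}.
\]
By Lemma~\ref{lem:local}(ii), $R$ is orthogonal almost everywhere.

\paragraph{Derivatives.}
Let $\phi^\sigma\to\phi$ be any one of these scalar sequences.
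Define $D_j^\sigma(x)$ to be $\sigma^{-1}(\phi^\sigma(x+\sigma e_j)-\phi^\sigma(x))$ when both points are good, and zero otherwise.
By Equations~\ref{eq:delta} and~\ref{eq:pair}, $D_j^\sigma$ has a weak limit $D_j$ in $L^2_{\rm loc}$.
Moreover $\int D_j^2p<\infty$, because those bounds do not depend on $K$.

Let $\Theta$ be bounded with two bounded derivatives.
The difference quotient of $\Theta(\phi^\sigma)$ equals $\Theta'(\phi^\sigma)D_j^\sigma$ up to $O(\sigma)$ in $L^1(K)$.
Hence $\partial_j\Theta(\phi)=\Theta'(\phi)D_j$.
Letting $\Theta$ approach the identity and using the Poincar\'e inequality, we get $\phi\in H^1_{\rm loc}$ with $\partial_j\phi=D_j$.

At a good point, the $j$th entry of $B_i$ is $(r_i-1)/2=\lambda_i^\sigma(x)-\lambda_i^\sigma(x+\sigma e_j)+O(\delta^2)$.
Therefore
\begin{equation}\label{eq:Bweak}
 \sigma^{-1}B_i\,1_{\rm good}\ \rightharpoonup\ -\nabla\tilde\lambda_i\quad\text{weakly in }L^2_{\rm loc},\qquad i\le d .
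\end{equation}

\paragraph{The means.}
The total variation distance between $a$ and $b$ tends to zero, and $s_i(X)\to0$ in probability for $i\le d$.
So $g^\sigma(X)$ converges in distribution to $\gamma_d$, and $g^\sigma$ is bounded in measure.

We do not yet know that the medians are bounded, so we normalize.
Let $Z_i=\max(1,e^{m_i^\sigma})$, $\bar g_i^\sigma=g_i^\sigma/Z_i$ and $\bar J_i^\sigma=e^{\lambda_i^\sigma}R_i^\sigma/Z_i$.
Then $\bar J_i^\sigma\to\bar J_i=\theta_ie^{\tilde\lambda_i}R_i$ in measure, where $\theta_i=\lim e^{m_i^\sigma}/Z_i$.
Summing Lemma~\ref{lem:local}(iii) along a good chain gives
\begin{equation}\label{eq:riemann}
 \bar g_i^\sigma(x+h)-\bar g_i^\sigma(x)=\frac1n\sum_{l<n}h\cdot\bar J_i^\sigma(x_l)+O(\sigma\Delta_hY_h).
\end{equation}
Here $Y_h=\exp(\lambda_i^\sigma(x)-m_i^\sigma+\Delta_h(x))$ is bounded in measure, and $|\bar J_i^\sigma(x_l)|\le CY_h$ for all $l$.
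The Kolmogorov--Riesz argument now gives a limit $\bar g_i$ in measure, and we claim that
\begin{equation}\label{eq:ftc}
 \bar g_i(x+h)-\bar g_i(x)=\int_0^1h\cdot\bar J_i(x+\tau h)\,d\tau\qquad\text{for every $h$ and a.e.\ }x .
\end{equation}
Indeed, truncate the entries of $\bar J_i^\sigma$ and $\bar J_i$ at a level $T$.
The truncations converge in $L^1_{\rm loc}$.
By continuity of translations, the truncated sums in Equation~\ref{eq:riemann} converge in $L^1(K)$ to the truncated integral.
For large $T$, truncation has no effect outside a set of $x$ of arbitrarily small measure.
This is because $Y_h$ is bounded in measure, and $\tilde\lambda_i\in H^1_{\rm loc}$ is bounded on almost every segment.

If $m_i^\sigma\to+\infty$, then $\bar g_i=0$ while $|\bar J_i|=e^{\tilde\lambda_i}>0$, contradicting Equation~\ref{eq:ftc}.
So the medians are bounded above.
By Lemma~\ref{lem:local}(ii), $\sum_i\lambda_i^\sigma-\log(p/\gamma_d(g^\sigma))\to0$ in measure.
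So the sum of the medians is bounded, and each is bounded below as well.

We conclude that $\lambda^\sigma\to\lambda$ and $g^\sigma\to g$ in measure, with $g(X)\sim\gamma_d$ and $p=\gamma_d(g)e^{\sum_i\lambda_i}$.
Put $J=\diag(e^\lambda)R^\top$.
The first line of Equation~\ref{eq:transport} is Equation~\ref{eq:ftc}, and the second is the chain rule along segments.
Also $|\Gamma|\le C(|\nabla\lambda|+|\nabla R|)$ is square integrable under $\Pg$.
Thus $g$ is an orthogonal transport.

\subsection{Identifying the constant}

It remains to prove $\cJ(g)\le\Lambda$.
Let $\ell^\sigma=\sigma^{-1}L\,1_{\{|L|\le\sqrt\sigma\}}$.
The error equals $E_b[e^L\rho(L)]$, so $E_b(\ell^\sigma)^2\le2\Lambda+o(1)$.

Under $b$, the vector $\xi$ is standard Gaussian and independent of $f(z)=x-\sigma\xi$, and the law of $x$ tends to $\Pg$.
Hence $(x,\xi)$ converges in distribution to $\Pg\otimes\gamma_d$.
By Cauchy--Schwarz and the Riesz representation theorem, along a subsequence there is a function $w(x,\xi)$ with
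\begin{equation}\label{eq:w}
 \iint w^2\,p\,\gamma_d\le2\Lambda
\end{equation}
such that $E_b[\ell^\sigma\psi(x,\xi)]\to\iint w\psi\,p\,\gamma_d$ for every continuous, compactly supported $\psi$.
Shifting $x$ by $\sigma t$ at fixed $z$ shifts $\xi$ by $t$.
With Equation~\ref{eq:tilt}, this gives
\begin{equation}\label{eq:wshift}
 E_b\big[\ell^\sigma(x+\sigma t,z)\,\psi(x,\xi)\big]\to\iint w(x,\xi+t)\,\psi(x,\xi)\,p(x)\gamma_d(\xi)\,dx\,d\xi .
\end{equation}

We will learn about $w$ from two polynomials.
For fixed $|t|\le1$, Equation~\ref{eq:UV} gives
\begin{align*}
 G^{(1)}&:=V_t+V_{-t}=2L_0-L_t-L_{-t},\\
 G^{(2)}&:=|W|^2-U=2L_0-2\sum_j\xi_j(L_{e_j}-L_0)+\sum_j(L_{e_j}-L_0)^2 .
\end{align*}
The corresponding linear operations on $w$, with $x$ suppressed, are
\begin{align*}
 \cL^{(1)}w(\xi)&=2w(\xi)-w(\xi+t)-w(\xi-t),\\
 \cL^{(2)}w(\xi)&=2w(\xi)-2\sum_j\xi_j\big(w(\xi+e_j)-w(\xi)\big).
\end{align*}
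Let $(G,\cL)$ be either pair, and set $G=0$ unless $x$ and $x\pm\sigma t$ are all good.
By Lemma~\ref{lem:local}(i), $E_a[G^2;\,x\in K]=O(\sigma^2)$.
We claim that
\begin{equation}\label{eq:limitG}
 \sigma^{-1}E_a[G\,\psi(x,\xi)]\to\iint(\cL w)\,\psi\,p\,\gamma_d .
\end{equation}
On the support of $\psi$, we have $b(x,z)\le Cb(x+\sigma t',z)$ for each of the finitely many shifts $t'$ involved.
So $E_b[\min(L_{t'}^2,1);\,\psi\ne0]=O(\sigma^2)$.
Let $\cG$ be the event that the three points are good and that all $|L_{t'}|\le\sqrt\sigma$.
Then $\{\psi\ne0\}\setminus\cG$ has probability $o(1)$ under $b$, and hence under $a$.
By Cauchy--Schwarz we may insert $1_\cG$ on the left of Equation~\ref{eq:limitG}.
On $\cG$ we have $a/b=1+o(1)$ and $L_{t'}=\sigma\ell^\sigma(x+\sigma t',z)$, and the quadratic terms of $G^{(2)}$ contribute $O(\sigma)$.
Remove $1_\cG$ by Cauchy--Schwarz again, and apply Equation~\ref{eq:wshift}.
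This proves the claim.

Next we compute the same limit from the encoder's side.
Take $\psi=\chi(x)\varphi(\xi)$, where $\varphi$ is orthogonal in $L^2(\gamma_d)$ to all polynomials of degree at most $2$.
Put
\[
 \zeta=-R(x)\,(u_1,\dots,u_d)^\top,
\]
which is exactly standard Gaussian given $x$, under $a$.
Each $L_{t'}$ tends to zero in probability, so $\xi-W\to0$ in probability.
By Lemma~\ref{lem:local}(i) and (ii), $W-\zeta\to0$ in probability too.
Cauchy--Schwarz therefore lets us replace $\varphi(\xi)$ by $\varphi(\zeta)$ on the left of Equation~\ref{eq:limitG}.

Given $x$ and $u_1,\dots,u_d$, the conditional mean of a quadratic polynomial in $u$ is a quadratic polynomial in $\zeta$.
It is therefore orthogonal to $\varphi(\zeta)$, and the limit for $G^{(1)}$ is zero.
Varying $\chi$ and $\varphi$, we see that for almost every $x$ and all rational $t$ with $|t|\le1$, the function $\cL^{(1)}w$ is a polynomial of degree at most $2$.
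Divide by $|t|^2$ and let $t\to0$ along rational directions.
All fifth derivatives of $w(x,\cdot)$ vanish as distributions, so $w(x,\cdot)$ is a polynomial of degree at most $4$.

For $G^{(2)}$, levels $0,1,2$ contribute nothing, for the same reason.
Level $4$ has norm at most $C|B|^2\le C\delta^2$, so it contributes $O(\sigma)$.
In level $3$, given by Equation~\ref{eq:G3}, terms with an index above $d$ have conditional mean zero.
Up to a linear polynomial, the remaining terms sum to $-2\sum_{i,l\le d}(R_l^\sigma\cdot B_i)u_lu_i^2$.
Now $R^\sigma$ is bounded on good points and converges in measure, while $B/\sigma$ converges weakly by Equation~\ref{eq:Bweak}.
So in the limit we may replace $G^{(2)}/\sigma$ by
\[
 2\sum_{i,l\le d}(R_l\cdot\nabla\lambda_i)u_lu_i^2=-2\sum_i(\nabla\lambda_i\cdot\zeta)(R_i\cdot\zeta)^2=-2S(\zeta,\zeta,\zeta),
\]
where we used Equation~\ref{eq:S}.
Thus, for almost every $x$,
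\[
 \cL^{(2)}w(\xi)+2S(\xi,\xi,\xi)\quad\text{has degree at most }2 .
\]

If $w_n$ is homogeneous of degree $n$, then $\cL^{(2)}w_n$ is $2(1-n)w_n$ plus terms of lower degree.
So the quartic part of $w$ vanishes, and its cubic part is $\frac12S(\xi,\xi,\xi)$.
Level $3$ of $w(x,\cdot)$ therefore has squared norm $\frac14\cdot6|S(x)|^2$.
By Equation~\ref{eq:w},
\[
 \Lambda\ \ge\ \frac12\iint w^2\,p\,\gamma_d\ \ge\ \frac34E|S|^2=\cJ(g).
\]
This completes the proof. \qed

\section{Proof that the two bounds give the theorems.}
\label{app:finish}

\paragraph{Theorem~\ref{thm:many}.}
For an orthogonal transport, the encoder of Proposition~\ref{prop:upper} is diagonal.
This gives both upper bounds with $k=d$.
For larger $k$, add coordinates that the decoder ignores and whose encoder equals the prior.
Applying Proposition~\ref{prop:lower} to nearly optimal VAEs gives both lower bounds.
If $\cJ^*<\infty$, it also produces an orthogonal transport with energy at most $\lim\cH^*(\sigma)/\sigma^2=\cJ^*$. \qed

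\paragraph{Theorem~\ref{thm:one}.}
In one dimension every transport is orthogonal, and $S=\Gamma=g''/g'$.
The equation $J'=J\Gamma$ shows that $J$ never changes sign.
So a transport is monotone, and it must be $\pm\Phi^{-1}\circ F$.
Both signs have the same energy, and it remains to check that $g=\Phi^{-1}\circ F$ is regular.

The derivative $g'=p/\gamma_1(g)$ is positive and locally Lipschitz.
Put $T=\min(F,1-F)=1-\Phi(|g|)$.
Since $p$ is comparable to $p(x)$ within distance $1/\nu(x)$ of $x$, we have $p\le C\nu T$.
Also $T\le C\gamma_1(g)$.
Hence $g'\le C\nu$ and
\[
 |\Gamma|=|p'/p+gg'|\le C(\nu+|g|)^2,
\]
which is square integrable under $\Pg$.
Finally, Markov's inequality gives $1-\Phi(|g(x)|)\le C|x|^{-\alpha}$ for some $\alpha>0$.
So $|g^{-1}(z)|\le Ce^{C|z|^2}$, and Theorem~\ref{thm:many} applies. \qed

\paragraph{Corollary~\ref{cor:gauss}.}
If the lower limit is zero, Proposition~\ref{prop:lower} gives an orthogonal transport of zero energy.
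By Equation~\ref{eq:energy}, $\lambda$ is constant.
The map $G=\diag(e^{-\lambda})g$ then has the orthogonal Jacobian $R^\top\in H^1_{\rm loc}$.
The tensor $\partial_i\partial_jG\cdot\partial_lG$ is symmetric in $(i,j)$ and antisymmetric in $(j,l)$, so it vanishes.
Thus $g$ is affine and $\Pg$ is Gaussian.

The converse is the known exactness of linear VAEs~\cite{lucas}.
Let $\Pg=\cN(x_0,RDR^\top)$ with $R$ orthogonal and $D$ diagonal.
For small $\sigma$, the decoder $f(z)=x_0+R(D-\sigma^2I)^{1/2}z$ reproduces $\Pg$ and has a diagonal Gaussian posterior.
Hence $\cE^*(\sigma)=0$. \qed

\end{document}
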